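\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Cross-Side Agreement Prevents Leapfrogging\\ by Single-Peaked Parties: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two parties \textit{mutually leapfrog} when each overshoots the ideal point of its rival.
Ray and Pai study this pattern for single-peaked parties that care first about the election result and then about their own platform.
Their theorem excludes it from pure-strategy equilibrium when the parties rank rightward against leftward moves in the same way.
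We give a simpler proof.
It asks the parties to compare the two overshoots, and it uses agreement once and single-peakedness once.
The original proof needs a policy that may not exist in a finite policy space; ours stays between the two platforms.
We also reduce their example of leapfrogging without agreement to four policies and two voters.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

What keeps a left party from running to the right of its rival?
Such reversals are uncommon in practice \citep{adams2001}.
\citet{RayPai2026} examine them in a model where alienated voters stay home, as in \citet{Anderson1992} and \citet{Llavador2000}.
They exhibit single-peaked parties that pass each other's ideal points in equilibrium.
Their Theorem 1 says that this cannot happen in pure strategies if the parties also agree on all comparisons between a move to the right and a move to the left.
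This note gives a simpler proof of that theorem under the same hypotheses.

The only earlier proof we know is theirs, and it is already short.
It shows that the election is tied and deduces that each party weakly prefers its own platform.
It then measures both platforms from the left party's ideal point, transfers that party's comparison to the right party, and applies single-peakedness twice to return to the actual platforms.
The transfer passes through a policy to the right of both platforms.
In a finite policy space there may be no such policy, and the argument then needs a further step.

We look instead at the two \textit{overshoots}, the distances by which the parties have passed each other's ideal points.
The parties agree on which overshoot is the better move.
One application of single-peakedness then shows that some party prefers its rival's platform to its own, which is impossible in equilibrium.
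The change of coordinates and the second use of single-peakedness disappear, and the boundary of the policy space plays no part.

The model, the theorem, the deviation that copies the rival's platform, and the plan of using the two axioms to compare the platforms are all due to Ray and Pai.
Our contribution is the choice of comparison.
The fact about preferences behind both proofs is a form of single crossing, a familiar condition in voting theory \citep{GansSmart1996,Saporiti2009}.
We use no result from any of these papers.

Section \ref{sec:model} recalls the model.
Section \ref{sec:example} gives a smaller example of leapfrogging without agreement.
Section \ref{sec:overshoots} proves the theorem; the proof does not depend on Section \ref{sec:example}.

\section{Model}
\label{sec:model}

We work in the model of \citet{RayPai2026}, writing each policy \(x_j\) as its index \(j\).
The policy space \(X\) is thus a finite or infinite interval of integers.
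Parties \(A\) and \(B\) have complete and transitive preferences \(\succeq_A\) and \(\succeq_B\) on \(X\), with strict parts \(\succ_A\) and \(\succ_B\).
Their ideal points are \(\tau_A=p\) and \(\tau_B=q\), and \(p<q\).

\begin{axiom}[Single-peaked parties]
\label{ax:sp}
For \(i\in\{A,B\}\) and \(x,y\in X\), we have \(y\succ_i x\) whenever \(x<y\le\tau_i\) or \(\tau_i\le y<x\).
\end{axiom}

Each party announces a platform in \(X\).
A profile \((s,t)\) lists the platform of \(A\) first.

\subsection*{Electoral outcomes}

There are finitely many voters.
Each has strict single-peaked preferences on \(X\) and an interval of acceptable policies that contains her ideal point.
A voter who finds neither platform acceptable abstains.
Any other voter supports the party whose platform she strictly prefers, if there is one.
The party with more votes wins, and equal totals give a tie.

A party \emph{copies} when it switches to its rival's platform.
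No voter then has a strict preference between the parties, so copying ties the election.

\subsection*{Party objectives}

Each party prefers any win to any tie, and any tie to any loss.
Between two profiles with the same result, party \(i\) compares its own platforms by \(\succeq_i\).
A profile is a pure-strategy Nash equilibrium if no party strictly gains by changing only its own platform.

\begin{definition}
The profile \((s,t)\) exhibits \emph{mutual leapfrogging} if \(t<p<q<s\).
Its \emph{overshoots} are then \(s-q\) and \(p-t\).
\end{definition}

\section{Two voters are enough for leapfrogging}
\label{sec:example}

Ray and Pai use seven policies and four voters to show that Axiom \ref{ax:sp} permits mutual leapfrogging.
The following observation gives a smaller example and avoids a table of deviations.

\begin{proposition}
\label{prop:two_voters}
Suppose \(s\ne t\), \(s\succeq_A t\), and \(t\succeq_B s\).
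Then there is an electorate of two voters for which \((s,t)\) is a pure-strategy Nash equilibrium at which both vote.
\end{proposition}

\begin{proof}
Take voters with ideal points \(s\) and \(t\), each accepting only her ideal point.
At \((s,t)\) both vote and the election is tied.
A party that moves to a third policy forfeits its voter while its rival keeps the other, so it loses.
A party that copies still ties, on a platform it likes no better.
\end{proof}

Now let \(X=\{1,2,3,4\}\), \(p=2\), and \(q=3\), with the single-peaked rankings
\[
2\succ_A 3\succ_A 4\succ_A 1,
\qquad
3\succ_B 2\succ_B 1\succ_B 4.
\]
Proposition \ref{prop:two_voters} makes \((4,1)\) an equilibrium with mutual leapfrogging and full turnout.

No example in which a vote is cast can be smaller.
The definition requires four policies.
A lone vote would produce a loser, who would gain by copying.

\section{Agreement on the two overshoots}
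\label{sec:overshoots}

In the example, \(A\) would rather move one step right of its ideal point than one step left, and \(B\) would rather do the opposite.
The second axiom of Ray and Pai forbids such disagreement.

\begin{axiom}[Cross-side agreement]
\label{ax:agree}
Whenever \(a,b\) are positive integers and \(p+a\), \(p-b\), \(q+a\), \(q-b\) all lie in \(X\),
\begin{align*}
p+a\succeq_A p-b \quad&\Longleftrightarrow\quad q+a\succeq_B q-b,\\
p-b\succeq_A p+a \quad&\Longleftrightarrow\quad q-b\succeq_B q+a.
\end{align*}
\end{axiom}

\begin{theorem}[Ray and Pai]
\label{thm:main}
Under Axioms \ref{ax:sp} and \ref{ax:agree}, a profile that exhibits mutual leapfrogging is not a pure-strategy Nash equilibrium.
\end{theorem}

\begin{proof}
Write the profile as \((s,t)=(q+a,\,p-b)\) with \(a,b>0\).
The points \(p+a\) and \(q-b\) lie between \(t\) and \(s\), hence in \(X\).
By Axiom \ref{ax:agree}, the parties rank \(a\) steps right against \(b\) steps left in the same way.
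By symmetry, suppose both weakly prefer the move to the right.
Then
\[
s=q+a\;\succeq_B\;q-b\;\succ_B\;p-b=t,
\]
where the strict step is Axiom \ref{ax:sp}.
Since copying gives a tie, \(B\) gains by copying unless it is winning, and in that case \(A\) gains by copying.
\end{proof}

The symmetry reflects the line and exchanges the parties.
Written out, the other case is \(t=p-b\succeq_A p+a\succ_A q+a=s\), with \(A\) and \(B\) exchanged in the last sentence.

We close with three remarks, none of which is needed for the proof.

\begin{remark}[The boundary]
The original proof applies Axiom \ref{ax:agree} to the distances \(s-p\) and \(p-t\).
With \(\delta=q-p\), it passes from \(s\succeq_A t\) to
\[
s\succ_B s+\delta\succeq_B t+\delta\succ_B t.
\]
This requires \(s+\delta\in X\), and its mirror image requires \(t-\delta\in X\).
Both can fail when \(X\) is finite.

The difficulty is not only one of notation.
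That argument uses single-peakedness for \(B\) alone, which is not enough on a finite space.
In the example of Section \ref{sec:example}, replace the ranking of \(A\) by \(2\succ_A4\succ_A1\succ_A3\).
Party \(B\) is still single-peaked.
Axiom \ref{ax:agree} holds, since it applies only to \(a=b=1\) and both parties now prefer the step to the left.
Yet \((4,1)\) remains an equilibrium by Proposition \ref{prop:two_voters}.
\end{remark}

\begin{remark}[The overshoot comparison cannot be avoided]
For a given profile, our proof uses agreement on one pair of distances.
Agreement on all other pairs does not in general replace it.
Let \(s=q+a\) and \(t=p-b\) with \(a,b>0\), and let \(X=\{t,\ldots,s\}\).
Consider the following single-peaked rankings, listed from best to worst.
The second block for \(A\) is empty if \(b=1\).
\[
\begin{array}{ll}
A: & p,\ldots,p+a-1;\quad p-1,\ldots,t+1;\quad p+a,\ldots,s;\quad t,\\[1mm]
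B: & q,\ldots,q+a-1;\quad q-1,\ldots,t;\quad s.
\end{array}
\]
Axiom \ref{ax:agree} concerns the pairs \((a',b')\) with \(1\le a'\le a\) and \(1\le b'\le b\).
Both parties prefer the rightward move if \(a'<a\), and both prefer the leftward move if \(a'=a\) and \(b'<b\).
They disagree only on \((a,b)\).
Since \(s\succ_A t\) and \(t\succ_B s\), Proposition \ref{prop:two_voters} gives an electorate for which \((s,t)\) is an equilibrium.
\end{remark}

\begin{remark}[Scope]
The proof of Theorem \ref{thm:main} works for any electoral rule under which equal platforms tie.
It also works when \(X\) is a real interval, provided Axiom \ref{ax:agree} is imposed for real \(a,b>0\).
Its last sentence disposes of the remaining profiles with \(t<s\) as well, as in Proposition 1 of \citet{RayPai2026}.
For those profiles \(p\le t\) or \(s\le q\), and Axiom \ref{ax:sp} gives \(t\succ_A s\) or \(s\succ_B t\) directly.
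\end{remark}

\section{Conclusion}
\label{sec:conclusion}

A mutually leapfrogged profile determines two overshoots.
If single-peaked parties rank them alike, one party prefers its rival's platform, and some party gains by copying.
Without agreement, four policies and two voters can sustain leapfrogging in equilibrium.

\end{document}
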